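# IDENTIFIABLE SURFACES AND THE GENERIC COMPLEXITY OF CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of calls to a value-and-subgradient oracle needed to minimize $f(x)-v^Tx$, where $f$ is an arbitrary finite convex function on $\mathbb R^n$ and $v$ is typical. The answer turns on a condition from Wright's theory of identifiable surfaces: the derivative of the projection onto the epigraph should be invertible on the lineality space of the tangent cone. One algorithm converges superlinearly, for every $f$, at almost every $v$ for which this condition holds, although no identifiable surface need exist. If invertibility may fail in $d$ dimensions, $1\le d\le (n+1)/2$, then every algorithm needs at least order $d\log(1/\epsilon)$ calls as $\epsilon\to0$, for some $1$-Lipschitz $f$ and almost every $v$ with $\|v\|\le 1/2$. No random perturbation $v$ of this size lowers the order $n\log(1/\epsilon)$ of the worst-case complexity at high accuracy. For convex finite maxima of $C^{1,\alpha}$ functions, the superlinear result applies when $\alpha=1$, and the lower bound applies for every $\alpha<1$.

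**Key words.** convex optimization, identifiable surfaces, oracle complexity, smoothed analysis

**AMS subject classifications.** 90C25, 90C60, 49J52, 26B25

**1. Introduction.** We consider the problem

$$\min_{x\in\mathbb R^n} f_v(x),\qquad f_v(x)=f(x)-v^Tx, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex. Equivalently, we minimize a linear function over the epigraph $\Omega$ of $f$. An algorithm is given $v$, and learns about $f$ by calling an oracle that returns $f(x)$ and one subgradient at $x$. Only these calls are counted. After $k$ calls the algorithm proposes a point $x_k$, whose error is
$$\Delta_k=f_v(x_k)-\min f_v .$$
We ask how fast $\Delta_k$ can decrease when $f$ is arbitrary and $v$ is typical.

Suppose that $f$ is $1$-Lipschitz, $\|v\|\le1/2$, and there is a solution in the unit ball. The center-of-gravity method attains $\Delta_k\le\epsilon$ in $O(n\log(1/\epsilon))$ calls. Nemirovski and Yudin [12] showed that this is optimal in the worst case for small $\epsilon$, and Braun, Guzmán, and Pokutta [3] proved a distributional version that covers randomized algorithms. These lower bounds are built around the single value $v=0$.

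Typical values of $v$ behave better. For almost every $v$ for which (1) is solvable, the solution $x^*$ is unique and satisfies the nondegeneracy condition

$$v\in\operatorname{ri}\partial f(x^*) \tag{2}$$

(Drusvyatskiy and Lewis [7]). For compact semialgebraic convex sets, Bolte, Daniilidis, and Lewis [2] showed that the minimizer of a typical linear function lies on a smooth identifiable surface. These surfaces were introduced by Wright [15] and generalized by Lewis [10].

Let $P$ denote projection onto $\Omega$, and let $\operatorname{lin}T(\cdot)$ be the lineality space of the tangent cone. Wright [15, Thm. 2.6] proved that, at nondegenerate points $y$ over a class-$C^2$ identifiable surface, $P$ is differentiable and

$$P'(y)\ \text{ is invertible on }\ \operatorname{lin}T(P(y)). \tag{3}$$

Since $P$ is always differentiable almost everywhere, (3) makes sense without any structural hypothesis. We measure its failure through the conjugate $h=f^*$, whose subdifferential $\partial h(v)$ is the solution set of (1).

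DEFINITION 1.

(a) A vector $v\in\operatorname{int}\operatorname{dom}h$ is *regular* if there are a point $x(v)$ and a symmetric positive semidefinite matrix $H(v)$ such that
$$\partial h(v')\subset x(v)+H(v)(v'-v)+o(\|v'-v\|)B\qquad\text{as } v'\to v,$$
where $B$ is the closed unit ball.

(b) The *defect* of a regular $v$ is $d(v)=n-\dim\partial f(x(v))-\operatorname{rank}H(v)$.

Almost every $v$ for which (1) is solvable is regular, by the theorems of Alexandrov and Mignot [13, Thms. 12.65, 13.51]. At a regular $v$, the function $h$ exceeds its linearization by $O(\|v'-v\|^2)$. Conjugation then gives $c>0$ such that

$$f_v(x)-\min f_v\ge c\|x-x(v)\|^2\qquad\text{for $x$ near } x(v). \tag{4}$$

In §2, we show that $d(v)=0$ is equivalent to (3). At almost every such $v$, the function $f_v$ looks, on small scales, like a function with a smooth identifiable surface. In §3, we use this to give one algorithm that achieves $\Delta_k^{1/k}\to0$ for every convex $f$ and almost every $v$ of defect zero. The algorithm establishes an oracle bound and is not meant to be practical.

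In §4, we show that the hypothesis on the defect cannot be dropped. For $1\le d\le(n+1)/2$, we construct a random $1$-Lipschitz function that, for each fixed $v\in\frac12B$, almost surely has defect $d$ and requires at least order $d\log(1/\epsilon)$ calls as $\epsilon\to0$. This happens even though (2) and (4) hold and the solution lies on a class-$C^1$ identifiable surface. It follows that the Nemirovski–Yudin bound persists, for polynomially small $\epsilon$, under every distribution of $v$ on $\frac12B$.

Earlier fast methods assume more structure. The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [11] is superlinear in its serious steps, given a smooth track through the solution. Davis and Jiang [6] obtain a nearly linear rate near a smooth active manifold. Charisopoulos and Davis [4] obtain a superlinear rate for sharp problems, and Gebken and Ulbrich [9] obtain one for certain finite maxima by using higher derivatives. Cortild and Cartis [5] show that random *quadratic* perturbations improve the complexity of several methods on smooth problems. We know of no earlier lower bound of order $n\log(1/\epsilon)$ that survives a linear perturbation whose size stays fixed as $\epsilon\to0$.

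Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_L$ is the orthogonal projector onto a subspace $L$, and $\mathcal H^r$ is $r$-dimensional Hausdorff measure. In the lower bounds, algorithms may be randomized and are assumed only to be Borel measurable.

**2. Osculating surfaces and the derivative of the projection operator.** We first relate the defect to (3).

LEMMA 2.1. *Let $v$ be regular, $x=x(v)$, $t>0$, and $y=(x,f(x))+t(v,-1)$. Then $P$ is differentiable at $y$, and the restriction of $P'(y)$ to $\operatorname{lin}T(P(y))$ has nullity $d(v)$.*

*Proof.* Write $H=H(v)$. For $y'$ near $y$, the equation $y'-P(y')=t'(v',-1)$ defines $(v',t')$ as a Lipschitz function of $y'$. Moreover, $P(y')=(x',f(x'))$ with $x'\in\partial h(v')$. The difference $f(x')-f(x)$ lies between $v^T(x'-x)$ and $v'^T(x'-x)$. With $a=v'-v$ and $s=t'-t$, we therefore have, up to terms $o(\|y'-y\|)$,
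$$P(y')-P(y)=(Ha,\ v^THa),\qquad y'-y=(Ha+ta+sv,\ v^THa-s).$$
The second expression is a nonsingular linear function of $(a,s)$. Indeed, if it vanishes, multiplying its first component by $Ha$ gives $\|Ha\|^2+ta^THa+s^2=0$. Then $Ha=0$ and $s=0$, so $a=0$. Thus $P'(y)$ exists and has range $\{(Ha,v^THa)\mid a\in\mathbb R^n\}$.

The space $\operatorname{lin}T(P(y))$ is the orthogonal complement of $\{(w,-1)\mid w\in\partial f(x)\}$, so its dimension is $n-\dim\partial f(x)$. For $w\in\partial f(x)$ we have $H(w-v)=0$, since $x\in\partial h(v')$ along the segment from $v$ to $w$. Hence this space contains the range of $P'(y)$. Since $P$ is the gradient of a convex function, $P'(y)$ is symmetric. Its restriction therefore has the same rank as $H$. □

DEFINITION 2. A convex function $\phi:\mathbb R^n\to\mathbb R$ has an *osculating surface* at a minimizer $x^*$ if there exist

(i) an orthogonal decomposition $\mathbb R^n=U\oplus V$;

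(ii) a positive definite quadratic form $q$ on $U$ and a homogeneous quadratic map $Y:U\to V$; and

(iii) a sublinear function $\sigma:V\to\mathbb R$ with $\sigma(y)>0$ for $y\ne0$,

such that, uniformly on bounded subsets of $U\times V$ as $\epsilon\downarrow0$,

$$\phi_\epsilon(u,y):=\frac{\phi(x^*+\sqrt\epsilon\,u+\epsilon y)-\phi(x^*)}{\epsilon}\ \longrightarrow\ q(u)+\sigma(y-Y(u)). \tag{5}$$

The limit is smooth along the surface $y=Y(u)$ and sharp across it. The function $\phi$ itself need not have such a surface. For example, take $n=1$ and let $f'(x)=x+\sum_{r_i<x}2^{-i}$, where $\{r_i\}$ enumerates the rationals. For almost every $x$, the value $v=f'(x)$ has defect zero, and (5) holds for $f_v$ with $V=\{0\}$. Yet $\Omega$ has a dense set of corners.

We use the following result of Alberti. Its extreme cases $m=0$ and $m=n$ are elementary.

THEOREM 2.2 ([1]). *Let $f:\mathbb R^n\to\mathbb R$ be convex and $0\le m\le n$. Up to an $\mathcal H^{n-m}$-null set, $\{x\mid\dim\partial f(x)\ge m\}$ is covered by countably many $C^2$ submanifolds of dimension $n-m$.*

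Santilli [14] relates such coverings to the curvatures of a closed set. Here we need the expansion (5).

THEOREM 2.3. *Let $f:\mathbb R^n\to\mathbb R$ be convex. For almost every regular $v$ with $d(v)=0$, the function $f_v$ has an osculating surface at $x(v)$.*

*Proof.* Fix $m$, put $r=n-m$, and consider those $v$ with $\dim\partial f(x(v))=m$ and $\operatorname{rank}H(v)=r$. On each manifold $M$ from Theorem 2.2, $\mathcal H^r$-almost every point $x$ has two properties:

(a) $f|_M$ has a second-order Taylor expansion at $x$;

(b) there is a set $E\subset M$, of density one at $x$, along which $\partial f(x')\to\partial f(x)$ in the Hausdorff metric.

For (a), note that in a $C^2$ chart, $f|_M$ is locally a supremum of functions with uniformly bounded Hessians. Alexandrov's theorem therefore applies. Property (b) follows from Lusin's theorem and the density theorem, since $\partial f$ is a Borel map. Let $N$ be an $\mathcal H^r$-null Borel set containing all the exceptional points, including those in Theorem 2.2.

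We claim that $x(v)\notin N$ for almost every $v$ under consideration. If $r=0$, then $N$ is empty. Otherwise, $H(v)$ has a nonsingular principal submatrix of order $r$, and we may treat each of its possible index sets $I$ separately. Fix the coordinates of $v$ outside $I$. On the resulting slice, the map $v_I\mapsto x(v)_I$ has a nonsingular derivative at each point under consideration. These points form a countable union of sets on which the map has a Lipschitz inverse. The projection of $N$ onto the coordinates $I$ is Lebesgue null, and hence so is its preimage in the slice. Fubini's theorem proves the claim.

We may now assume that (2) holds and that $x^*=x(v)$ satisfies (a) and (b) on some $M$. Put $\phi=f_v$, let $U$ be the tangent space of $M$ at $x^*$, and let $V=U^\perp$. Near $x^*$, the manifold is parametrized by
$$p(u)=x^*+u+Y(u)+o(\|u\|^2),\qquad u\in U,$$
where $Y:U\to V$ is quadratic. By (a) and (4),
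$$\phi(p(u))=\phi(x^*)+q(u)+o(\|u\|^2),$$
with $q$ positive definite. In particular, $\phi(x^*+u)-\phi(x^*)=O(\|u\|^2)$, so $\partial\phi(x^*)\subset V$. Both sets have dimension $m$. By (2), the support function $\sigma$ of $\partial\phi(x^*)$ is thus positive on $V\setminus\{0\}$.

Set $p_\epsilon=p(\sqrt\epsilon u)$ and $y'=y-Y(u)$. Since $\phi$ is locally Lipschitz,
$$\phi_\epsilon(u,y)=q(u)+\frac{\phi(p_\epsilon+\epsilon y')-\phi(p_\epsilon)}{\epsilon}+o(1)$$
uniformly on bounded sets. Upper semicontinuity of $\partial\phi$ bounds the quotient above by $\sigma(y')+o(1)$. When $p_\epsilon\in E$, the subgradient inequality and (b) bound it below by $\sigma(y')-o(1)$.

The functions $\phi_\epsilon$ are convex, nonnegative, and locally uniformly bounded. They are therefore uniformly Lipschitz on bounded sets. By (b), each $u$ is a limit of points $u_\epsilon$ with $p(\sqrt\epsilon u_\epsilon)\in E$. The lower bound thus extends to every $(u,y)$, and the convergence is locally uniform. □

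For one broad class of functions, the condition on the defect is automatic.

THEOREM 2.4. *Let $f$ be convex and equal to the maximum of finitely many functions $f_i$ with locally Lipschitz gradients. Then $d(v)=0$ for almost every regular $v$.*

*Proof.* For an index set $I$ with $m+1$ elements, let $M_I$ be the set on which the $f_i$, $i\in I$, are equal and have affinely independent gradients. It is a $C^1$ manifold of dimension $n-m$. The map
$$\Gamma_I(x,\lambda)=\sum_{i\in I}\lambda_i\nabla f_i(x)$$
is locally Lipschitz on the $n$-dimensional manifold $M_I\times\{\lambda\mid\sum\lambda_i=1\}$. Let $E_I$ be the set on which $\Gamma_I(x,\lambda)\in\partial f(x)$. Almost every point of $E_I$ is both a density point of $E_I$ and a point of differentiability of $\Gamma_I$. The remaining points have a null image.

Let $v$ be regular and outside these images. Choose active indices $I$ whose gradients form an affine basis of $\operatorname{aff}\partial f(x(v))$. Then $v=\Gamma_I(x(v),\lambda)$ for some $\lambda$, and $m=\dim\partial f(x(v))$. On $E_I$ we have $x'\in\partial h(\Gamma_I(x',\lambda'))$. Differentiation at the density point shows that $H(v)\Gamma_I'$ is the map $(\dot x,\dot\lambda)\mapsto\dot x$, which has rank $n-m$. Hence $d(v)\le0$, and Lemma 2.1 gives $d(v)=0$. □

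**3. Superlinear convergence of a first-order algorithm.** As in $\mathcal{VU}$ methods [11], we use cutting planes across the surface and a quadratic model along it. Write $\phi=f_v$.

A *frame* is a triple $(x,L,\epsilon)$ consisting of a point, a subspace, and a positive number. Given a frame and a positive integer $R$, an *update* is computed as follows.

1. Let $r=\dim L$ and $m=n-r$. Choose matrices $W_1,W_2$ whose columns are orthonormal bases of $L,L^\perp$, and put
$$G(a,b)=\phi(x+\sqrt\epsilon\,W_1a+\epsilon W_2b)/\epsilon .$$

2. Call the oracle at the points corresponding to all $(a,b)\in\mathcal A\times\mathcal B$, where
$$\mathcal A=\{a\in\mathbb Z^r\mid a\ge0,\ \textstyle\sum a_i\le2\},\qquad \mathcal B=\mathbb Z^m\cap[-R,R]^m .$$

3. For each $a\in\mathcal A$, the calls give one affine minorant of $G(a,\cdot)$ for each $b\in\mathcal B$. Let $\hat q(a)$ be the minimum value of their maximum, and let $\hat Z(a)$ be a minimizer.

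4. Extend $\hat q$ and $\hat Z$ to the unique interpolating polynomials of degree at most two. Let $\hat a$ minimize $\hat q$, and return
$$x^+=x+\sqrt\epsilon\,W_1\hat a+\epsilon W_2\hat Z(\hat a),\qquad L^+=\operatorname{range}\bigl(W_1+\sqrt\epsilon\,W_2\hat Z'(\hat a)\bigr).$$

If a required minimizer does not exist, the update returns $(x,L)$. An update uses at most $N_R=(n+1)^2(2R+1)^n$ calls.

When (5) holds and $\dim L=\dim U$, we measure the quality of a frame by
$$\operatorname{err}(x,L,\epsilon)=\max\left\{\frac{\|\Pi_U(x-x^*)\|}{\sqrt\epsilon},\ \frac{\|\Pi_V(x-x^*)\|}{\epsilon},\ \frac{\|\Pi_V\Pi_L\|}{\sqrt\epsilon}\right\}.$$
For other dimensions of $L$ we set $\operatorname{err}=\infty$.

LEMMA 3.1. *Suppose that $\phi$ has an osculating surface at $x^*$. Then there is $R$ such that, for each $\eta\in(0,1)$, there is $\epsilon_\eta>0$ with*
$$\epsilon\le\epsilon_\eta,\quad\operatorname{err}(x,L,\epsilon)\le1\quad\Longrightarrow\quad\operatorname{err}(x^+,L^+,\eta\epsilon)\le1 .$$

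*Proof.* Choose $c_1,c_2>0$ with $c_1\|y\|\le\sigma(y)\le c_2\|y\|$. Put $\bar z=3+\max_{\|u\|\le3}\|Y(u)\|$, and take $R$ such that

$$c_1R>(c_1+c_2)(\sqrt n+\bar z). \tag{6}$$

Replacing $\epsilon$ by $\eta\epsilon$ multiplies err by at most $1/\eta$. It therefore suffices to show that every sequence of frames with $\operatorname{err}\le1$ and $\epsilon\to0$ has a subsequence along which $\operatorname{err}(x^+,L^+,\epsilon)\to0$.

Pass to a subsequence along which
$$\frac{\Pi_U(x-x^*)}{\sqrt\epsilon}\to u_0,\quad\frac{\Pi_V(x-x^*)}{\epsilon}\to y_0,\quad\frac{\Pi_VW_1}{\sqrt\epsilon}\to S,\quad W_i\to\bar W_i .$$
The first three limits have norm at most one, and $\bar W_1,\bar W_2$ are orthonormal bases of $U,V$. Subtracting $\phi(x^*)/\epsilon$ from $G$ does not affect the update. After this subtraction, (5) shows that $G$ converges locally uniformly to
$$q(u_0+\bar W_1a)+\bar\sigma(b-Z(a)),$$
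where $\bar\sigma(b)=\sigma(\bar W_2b)$ and

$$\bar W_2Z(a)=Y(u_0+\bar W_1a)-y_0-Sa. \tag{7}$$

The map $Z$ has degree at most two, and $\|Z(a)\|\le\bar z$ on $\mathcal A$.

Fix $a\in\mathcal A$. Along a further subsequence, the slope of the minorant obtained at each $b\in\mathcal B$ converges to some $g_b\in\partial\bar\sigma(b-Z(a))$. Sublinearity gives $\|g_b\|\le c_2$ and $g_b^T(b-Z(a))=\bar\sigma(b-Z(a))$. The maximum of the minorants therefore converges to

$$b'\mapsto q(u_0+\bar W_1a)+\max_{b\in\mathcal B}\ g_b^T(b'-Z(a)). \tag{8}$$

Given a unit vector $w\in\mathbb R^m$, choose $b\in\mathcal B$ with $b-Z(a)=Rw+w'$ and $\|w'\|\le\sqrt n+\bar z$. By (6),
$$R\,g_b^Tw\ge c_1(R-\|w'\|)-c_2\|w'\|>0 .$$
Thus (8) is coercive, with unique minimizer $Z(a)$. Consequently, step 3 is eventually well defined, with $\hat Z(a)\to Z(a)$ and $\hat q(a)\to q(u_0+\bar W_1a)$.

The coefficients of the interpolating polynomials converge as well. Since $q$ is positive definite, $\hat a$ converges to the point $a^*$ with $u_0+\bar W_1a^*=0$. From (7),
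$$y_0+Sa^*+\bar W_2Z(a^*)=0,\qquad S+\bar W_2Z'(a^*)=0 .$$
These three identities show, in order, that the three terms of $\operatorname{err}(x^+,L^+,\epsilon)$ tend to zero. For the last term, note that the matrix defining $L^+$ has all its singular values at least one. □

The algorithm does not know $R$, $\epsilon_\eta$, or a good initial frame, so it divides its calls among all the possibilities. Enumerate the quadruples $(x,L,\epsilon,R)$ in which $x$ and $\epsilon$ are rational and $L$ has a rational basis. Let $N(i)$ be the value of $N_R$ for the $i$th quadruple.

At stage $\ell=1,2,\dots$, consider all positive integers $i,j\le\ell$ for which
$$T=\left\lfloor\frac{2^\ell}{i^2j^2N(i)}\right\rfloor\ge1 .$$
For each such pair, start afresh from the $i$th quadruple and do the following:

1. Perform $T$ updates, halving $\epsilon$ after each.
2. Perform $T$ more updates, multiplying $\epsilon$ by $e^{-j^3}$ after each.
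3. Call the oracle at the final point $x$.

The iterate $x_k$ is the best of the first $k$ points queried.

THEOREM 3.2. *If $f_v$ has an osculating surface at a minimizer, this algorithm satisfies*

$$\lim_{k\to\infty}\Delta_k^{1/k}=0, \tag{9}$$

*whichever subgradients the oracle returns. In particular, (9) holds*

(i) *for every convex $f:\mathbb R^n\to\mathbb R$ and almost every regular $v$ with $d(v)=0$;*

(ii) *for every $f$ as in Theorem 2.4 and almost every $v$ for which (1) is solvable.*

*Proof.* One run uses at most $3TN(i)$ calls, so stage $\ell$ uses at most $3(\pi^2/6)^22^\ell\le9\cdot2^\ell$. Hence stage $\ell$ is complete after $18\cdot2^\ell$ calls.

By density, there is a quadruple with $R$ as in Lemma 3.1, $\epsilon\le\min(1,\epsilon_{1/2})$, and $\operatorname{err}\le1$. Fix its index $i$, and fix any $j$. For large $\ell$, the first $T$ updates of the run $(i,j)$ preserve $\operatorname{err}\le1$ and bring $\epsilon$ below the threshold for $\eta=e^{-j^3}$. The next $T$ updates then also preserve $\operatorname{err}\le1$. By (5), the final point has error $O(e^{-j^3T})$.

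Given $k$, choose $\ell$ with $18\cdot2^\ell\le k<36\cdot2^\ell$. We obtain
$$\limsup_{k\to\infty}\frac{\log\Delta_k}{k}\le-\frac{j}{36\,i^2N(i)} .$$
Since $j$ is arbitrary and $i$ does not depend on it, (9) follows. Theorems 2.3 and 2.4 give (i) and (ii). □

**4. Lower bounds when invertibility fails.** We now construct one random function that is hard for each $v$ in a ball. Its oracle selects a subgradient by a fixed rule that depends on neither $v$ nor the algorithm.

THEOREM 4.1. *For each $\alpha\in(0,1)$ there is $C=C(\alpha)$ with the following property. For all integers $n,d$ with $1\le d\le(n+1)/2$, there is a random $1$-Lipschitz function $f$ on $\mathbb R^n$, equal to a finite maximum of convex $C^{1,\alpha}$ functions, and an oracle for $f$, such that for every $v\in\frac12B$:*

(i) *almost surely, $v$ is regular, $\|x(v)\|<1$, (2) holds, $d(v)=d$, and $(x(v),f(x(v)))$ lies on a class-$C^1$ identifiable surface of $\Omega$;*

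(ii) *for every algorithm and all positive integers $k,\ell$ with $k\le d\ell$,*

$$\operatorname{Prob}\{\Delta_k\le n^{-2}e^{-C\ell}\}\le4n^2e^{-\ell/2}. \tag{10}$$

As in [3, 12], the proof reduces minimization to the guessing of hidden signs. Two further ingredients make this work for every $v$. The first is a function of one variable that hides infinitely many signs at almost every slope. The second is a lattice construction that makes $d$ copies of this function active at the solution.

*The function of one variable.* We use a Riesz product. Let $K$ be a large multiple of four. The intervals of level $j\ge0$ are the intervals $[iK^{-j},(i+1)K^{-j}]\subset[0,1]$ with integer $i$. Each has $K$ children of level $j+1$. Let $\chi$ take the values
$$\tfrac16,\quad-\tfrac12,\quad\tfrac12,\quad-\tfrac16$$
on the four quarters of $[0,1]$. Then $\int\chi(u)\,du=\int u\chi(u)\,du=0$. Let $\chi_J$ be the copy of $\chi$ on an interval $J$, extended by zero.

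Assign a sign $\omega_J=\pm1$ to every interval of every level. The *signs inside $J$* are those of $J$ and its subintervals. The density
$$\rho_j=\prod_{\operatorname{level}(J)<j}(1+\omega_J\chi_J)$$
is constant on each interval of level $j$. Later factors preserve its mass and first moment on that interval. Hence the $\rho_j$ converge weakly to a probability measure $\mu$ with mean $1/2$, and

$$(2K)^{-j}\le\mu(J)\le(3/(2K))^{j}\qquad\text{for $J$ of level $j$.} \tag{11}$$

Define
$$\tau(u)=\mu([0,u]),\qquad\theta(u)=\int_0^u\tau,\qquad\psi(t)=\max_{0\le u\le1}\{ut-\theta(u)\},$$
$$e(t,u)=\psi(t)-ut+\theta(u)\ge0 .$$
We record four properties.

(a) The map $\tau$ is a homeomorphism of $[0,1]$. We have $\psi'=\tau^{-1}$ on $[0,1]$, with $\psi'=0$ to the left and $\psi'=1$ to the right. Also, $\psi(0)=0$ and $\psi(1)=1/2$.

(b) By (11), $\psi'$ is Hölder continuous with exponent $\log K/\log(2K)$. We take $K$ large enough that this exceeds $\alpha$.

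(c) We have $\tau'=0$ almost everywhere. Indeed, at almost every $u$ the derivative is finite and equals $\lim\rho_j(u)$. Each factor of this product differs from one by at least $1/6$, so the limit is zero.

(d) Changing the signs inside $J$ leaves $\tau$ and $\theta$ unchanged outside the interior of $J$, because the mass and first moment of $\mu$ on $J$ are preserved. It therefore leaves the interval $\tau(J)$ unchanged, and leaves $\psi$ and $\psi'$ unchanged outside $\tau(J)$.

Given $\delta>0$, call a child of $J$ *central* if all its points are within $\delta|J|$ of the midpoint of $J$.

LEMMA 4.2. *There is $\delta>0$ such that the following holds for all sufficiently large $K$. Let $J'$ be a central child of $J$, and let $u\in J'$ and $t\in\mathbb R$. Fix all signs except $\omega_J$ and those inside $J'$. Then*

(i) *for one value of $\omega_J$, the numbers $\psi(t)$ and $\psi'(t)$ do not depend on the signs inside $J'$, and $\psi(t)$ is maximal over all choices of the unfixed signs;*

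(ii) *for one value of $\omega_J$, we have $e(t,u)\ge10^{-3}|J|\mu(J)$ for all choices of the signs inside $J'$.*

*Proof.* Let $a$ be the left endpoint of $J$, and use the coordinates $(u-a)/|J|$ and $(t-\tau(a))/\mu(J)$. By (d), these coordinates do not depend on the unfixed signs. Up to fixed affine terms and the factor $|J|\mu(J)$, the restrictions of $\theta$ to $J$ and of $\psi$ to $\tau(J)$ are the functions built from the signs inside $J$. The estimates below involve only these restrictions, so we derive them for $J=[0,1]$.

Let $\theta_\pm''=1\pm\chi$, with $\theta_\pm(0)=\theta_\pm'(0)=0$, and let $\psi_\pm$ be the corresponding conjugates. If $\omega_J=\pm1$, then $\theta$ and $\theta_\pm$ have the same values and derivatives at all multiples of $1/K$. Hence

$$\tau(J')=\theta_\pm'(J')=:I_\pm,\qquad|\theta-\theta_\pm|\le\frac{3}{2K^2},\qquad|\psi-\psi_\pm|\le\frac{3}{2K^2}. \tag{12}$$

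Direct integration gives
$$\theta_+(\tfrac12)=\theta_-(\tfrac12),\qquad t_\pm:=\theta_\pm'(\tfrac12)=\tfrac12\mp\tfrac1{12}.$$
It follows that
$$\psi_\pm(t_\pm)=\tfrac12t_\pm-\theta_\mp(\tfrac12)<\psi_\mp(t_\pm),$$
because $1/2$ is not the maximizer in the definition of $\psi_\mp(t_\pm)$. By continuity, there is $\delta\in(0,1/24]$, independent of $K$, such that $\psi_\mp-\psi_\pm\ge\delta$ on $\theta_\pm'([\frac12-\delta,\frac12+\delta])$. Take $K\ge\max(100,1/\delta)$.

(i) Suppose that $t\in I_+$. Since $3/K^2<\delta$, (12) shows that every choice with $\omega_J=-1$ gives a strictly larger $\psi(t)$ than every choice with $\omega_J=+1$. The reverse holds on $I_-$, so $I_+$ and $I_-$ are disjoint. For $t\in I_\pm$, we take $\omega_J=\mp1$ and apply (d) to $J'$. If $t$ lies in neither interval, (d) applies for both values of $\omega_J$, and we take one that gives the larger $\psi(t)$.

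(ii) We have $|\theta_+'(u)-\theta_-'(u)|\ge\frac16-\delta\ge\frac18$. Choose the sign for which $|t-\theta_\pm'(u)|\ge1/16$. Obtain $u'$ by moving $u$ a distance $1/24$ in the direction of $t-\theta_\pm'(u)$. Using $\theta_\pm''\le3/2$ and (12), we find
$$e(t,u)\ge(u'-u)t-\theta(u')+\theta(u)\ge\frac1{24\cdot16}-\frac34\cdot\frac1{24^2}-\frac3{K^2}\ge10^{-3}.\qquad\square$$

*The function on $\mathbb R^n$.* Take $d$ independent copies $\psi_1,\dots,\psi_d$, each built from independent fair signs, with associated functions $\tau_i,\theta_i,e_i$. Independently, choose $s$ uniformly from $[0,1)^n$ and $c_0$ uniformly from $\{0,\dots,n\}$. For $z\in\mathbb Z^n$, put
$$w(z)=\frac{z+s}{2\sqrt n},\qquad Q(z)=\sum_{i<j}(z_i-z_j)^2+\sum_iz_i^2,\qquad\gamma=\frac1{30n^2}.$$
Give $z$ the color $c_0+\sum z_i$ modulo $n+1$. For $c=0,\dots,n$, let
$$A_c(x)=\max\{w(z)^Tx-\gamma Q(z)\mid z\text{ has color }c,\ \|w(z)\|\le1\}.$$
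We shall see that every color occurs. For $i=1,\dots,d$, define
$$t_i(x)=\frac{A_{2i-1}(x)-A_{2i-2}(x)}{\gamma},\qquad g_i(x)=A_{2i-2}(x)+\gamma\psi_i(t_i(x)),$$
and set

$$f=\max\{g_1,\dots,g_d,\ A_{2d},\dots,A_n\}. \tag{13}$$

Since
$$g_i=\max_{0\le u\le1}\{(1-u)A_{2i-2}+uA_{2i-1}-\gamma\theta_i(u)\},$$
the function $f$ is convex and $1$-Lipschitz. Exchanging the maximum over $u$ with the maxima over lattice points shows that $f$ is a finite maximum of convex $C^{1,\alpha}$ functions.

The oracle uses the first maximal piece in (13). For $A_c$, it returns $w(z)$ for the lexicographically first maximizing $z$. For $g_i$, it combines the vectors selected in this way for $A_{2i-2}$ and $A_{2i-1}$, with weights $1-\psi_i'(t_i(x))$ and $\psi_i'(t_i(x))$.

Now fix $v\in\frac12B$. We locate $p=2\sqrt n\,v-s$ in Freudenthal's triangulation [8]. Let $z^0=\lfloor p\rfloor$, and obtain $z^1,\dots,z^n$ by adding the unit vectors one at a time, in decreasing order of the fractional parts of $p$. These $n+1$ vertices have distinct colors and satisfy $\|w(z^j)-v\|\le1/2$. Thus they all appear in the functions $A_c$.

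Let $w_c$ be the vector $w(z^j)$ of color $c$, and write $v=\sum\beta_cw_c$ in barycentric coordinates. These coordinates are the spacings of $n$ independent uniform variables, shifted cyclically by an independent amount. Hence $\beta$ is uniform on the standard simplex. Put
$$\lambda_i=\beta_{2i-2}+\beta_{2i-1},\qquad u_i=\beta_{2i-1}/\lambda_i .$$
Each $u_i$ is uniform on $[0,1]$, and $\beta$ is independent of all the signs.

LEMMA 4.3. *Assertion* (i) *of Theorem 4.1 holds. Moreover, almost surely,*

$$f_v(x)-\min f_v\ge\gamma\sum_{i=1}^d\lambda_i\,e_i(t_i(x),u_i)\qquad\text{for all }x. \tag{14}$$

*Proof.* We may assume that all $\beta_c$ are positive. Set $t_i^*=\tau_i(u_i)$, and define
$$y_{2i-2}=\tfrac12-\psi_i(t_i^*),\qquad y_{2i-1}=y_{2i-2}+t_i^*,\qquad y_c=\tfrac12\quad(c\ge2d).$$
By (a), these numbers lie in $[0,1)$. Let $\xi$ be the affine function of $z$ that takes the value $y_c$ at the vertex of color $c$.

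Number the coordinates in the order in which they were increased, and put $\zeta=z-z^0$. Define
$$D(z)=\sum_{i<j}(\zeta_i-\zeta_j)(\zeta_i-\zeta_j-1)+\sum_i\zeta_i(\zeta_i-1).$$
Every term is nonnegative on $\mathbb Z^n$ and vanishes at $z^0,\dots,z^n$. Since $Q-D$ is affine, we can set
$$x^*=2\sqrt n\,\gamma\,\nabla(\xi+Q-D).$$
There is then a constant $a_0$ such that

$$w(z)^Tx^*-\gamma Q(z)=a_0+\gamma(\xi(z)-D(z))\qquad\text{for all }z. \tag{15}$$

The barycentric coordinates of a lattice point $z$ are the integers $1-\zeta_1,\ \zeta_1-\zeta_2,\ \dots,\ \zeta_n$. Let $-\nu$ be the sum of the negative ones. If $z$ is not a vertex, then $\nu\ge1$. Each negative coordinate $\kappa$ contributes a separate term $\kappa(\kappa-1)\ge2|\kappa|$ to $D$, so $D(z)\ge2\nu$. Also, $\xi(z)<1+\nu$. Thus $\xi(z)-D(z)<0$.

By (15), the vertex of color $c$ is the unique maximizer in $A_c(x^*)$, and $A_c(x^*)=a_0+\gamma y_c$. Hence $t_i(x^*)=t_i^*$, and all pieces of (13) equal $a_0+\gamma/2$ at $x^*$.

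For arbitrary $x$, averaging the pieces gives
$$
\begin{aligned}
f(x)&\ge\sum_i\lambda_ig_i(x)+\sum_{c\ge2d}\beta_cA_c(x)\\
&=\sum_c\beta_cA_c(x)+\gamma\sum_i\lambda_i\bigl[e_i(t_i(x),u_i)-\theta_i(u_i)\bigr].
\end{aligned}
$$
At $x^*$ equality holds and each $e_i$ vanishes. Since $A_c(x)\ge A_c(x^*)+w_c^T(x-x^*)$, the point $x^*$ solves (1), and (14) follows.

Next we bound $x^*$. The components of $\nabla(\xi+Q-D)$ are the differences of $\xi+Q$ between consecutive vertices. The differences of $\xi$ are at most one in absolute value. Each difference of $Q$ is a partial derivative of $Q$ at a point within distance two, in the maximum norm, of $2\sqrt n\,v$. As $\partial_iQ(z)=2(n+1)z_i-2\sum_jz_j$, it differs from $\partial_iQ(2\sqrt n\,v)$ by at most $8n$. Finally, $\|\nabla Q(2\sqrt n\,v)\|\le4n^{3/2}$. Together these estimates give $\|x^*\|\le26\gamma n^2<1$.

For $v'$ near $v$, the same vertices are used. The solution constructed above is then a continuous selection of $\partial h$, so it equals $\nabla h$. It is also a Lipschitz function of the numbers $\tau_i(u_i)$, and the $u_i$ depend smoothly on $v'$. By (c), almost surely $v$ is regular with $H(v)=0$.

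Near $x^*$, the $n+1-d$ pieces of (13) are of class $C^{1,\alpha}$. Their gradients at $x^*$ are
$$(1-u_i)w_{2i-2}+u_iw_{2i-1}\quad(1\le i\le d),\qquad w_c\quad(c\ge2d).$$
These vectors are affinely independent, and $v$ is a convex combination of them with positive weights. Thus (2) holds, $\dim\partial f(x^*)=n-d$, and $d(v)=d$. Locally, $\Omega$ is described by $C^1$ inequalities with independent gradients. The patch on which all of them are active is therefore a class-$C^1$ identifiable surface [15, Thm. 2.4]. □

*Proof of Theorem 4.1.* It remains to prove (10). For each $i$, consider the nested intervals containing $u_i$. Call the sign of such an interval in $\psi_i$ *hidden* if the next interval is a central child. Since $u_i$ is uniform and $K\ge1/\delta$, each level contributes a hidden sign independently, with probability at least $\delta$.

Condition on $s$, $c_0$, the random choices of the algorithm, and all signs that are not hidden. What remains is $d$ infinite sequences of independent fair signs, each ordered by level. We simulate the oracle while revealing only an initial segment of each sequence.

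Suppose that the algorithm queries $x$. Apply Lemma 4.2(i) to $t_i(x)$ and the first unrevealed hidden sign of $\psi_i$. All later hidden signs of $\psi_i$ lie inside the corresponding central child. We thus obtain an upper bound on $g_i(x)$, together with a value of the next sign that forces equality and determines $\psi_i'(t_i(x))$. For the pieces $A_c$, we use their known values as bounds. Select the first piece whose bound is largest.

1. If it is some $A_c$, the answer of the oracle is determined.
2. If it is $g_i$, reveal the next hidden sign of $\psi_i$. With conditional probability $1/2$, the sign forces equality; call this a *success*. Then $g_i$ is the first maximal piece, and the answer is determined. Otherwise, update the bounds and select again.

Each success ends a call. If $k\le d\ell$ calls reveal more than $4d\ell$ signs, then the first $4d\ell$ revelations contain fewer than $d\ell$ successes. By Hoeffding's inequality, this has probability at most $e^{-d\ell/2}$.

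Otherwise, at most $4\ell$ hidden signs of some $\psi_i$ have been revealed. The point $x_k$ is now determined, while the unrevealed signs are still independent and fair. Reveal the next $\ell$ hidden signs of this $\psi_i$ in turn. Except with probability $2^{-\ell}$, at least one of them takes the value specified by Lemma 4.2(ii) for $t=t_i(x_k)$ and $u=u_i$. By (11), we then have
$$e_i(t_i(x_k),u_i)\ge10^{-3}(2K^2)^{-j_i},$$
where $j_i$ is the level of the $5\ell$th hidden sign of $\psi_i$.

We now remove the conditioning. For each fixed $i$, Chernoff's bound gives $j_i\le10\ell/\delta$ except with probability $e^{-\ell}$. Since $\beta$ is uniform on the simplex, $\lambda_i\ge e^{-\ell}$ except with probability $ne^{-\ell}$. The total probability of the exceptional events is at most
$$e^{-\ell/2}+2^{-\ell}+d(n+1)e^{-\ell}\le4n^2e^{-\ell/2}.$$
Outside these events, (14) gives
$$\Delta_k\ge\frac{10^{-3}}{30n^2}\,e^{-\ell}(2K^2)^{-10\ell/\delta}>n^{-2}e^{-C\ell},$$
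for a constant $C$ that depends only on $K$, and hence only on $\alpha$. □

Because the law of $f$ does not depend on $v$, we can average over any distribution of perturbations.

COROLLARY 4.4. *Fix $\alpha\in(0,1)$, an algorithm, and any probability distribution for $v$ on $\frac12B$.*

(i) *For $1\le d\le(n+1)/2$, there is a single function of the form (13) such that, for almost every $v$ in this distribution, the properties in Theorem 4.1(i) hold and, almost surely,*
$$\liminf_{k\to\infty}\Delta_k^{1/k}\ge e^{-C/d}.$$

(ii) *There is $C'=C'(\alpha)$ such that, if $\epsilon\le(2n)^{-C'}$ and $k\le n\log(1/\epsilon)/C'$, then some function of the form (13) satisfies $\operatorname{Prob}\{\Delta_k\le\epsilon\}\le1/2$ and has $\|x(v)\|<1$ almost surely. The probability is over $v$ and the algorithm.*

*Proof.* For (i), take $\ell=\lceil k/d\rceil$ in (10). The resulting bounds are summable in $k$, so the Borel–Cantelli lemma and Fubini's theorem give the result.

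For (ii), take $d=\lfloor(n+1)/2\rfloor$ and $\ell=\lfloor C^{-1}\log(1/(n^2\epsilon))\rfloor$. If $C'$ is large enough, then $k\le d\ell$ and $4n^2e^{-\ell/2}\le1/2$. Average (10) over $v$, and select a realization of $f$ for which Theorem 4.1(i) holds at almost every $v$ and the probability is at most its mean. □

Part (ii) matches the center-of-gravity bound up to a constant factor. Part (i) shows that the hypothesis $d(v)=0$ in Theorem 3.2(i) cannot be relaxed to $d(v)\le1$. It also shows that Lipschitz gradients in Theorem 3.2(ii) cannot be replaced by Hölder gradients of any exponent below one. These are statements about classes of functions: a positive defect need not make an individual function hard.

When the defect is positive but much smaller than $n$, a gap remains between the lower bound $d\log(1/\epsilon)$ and the upper bound $n\log(1/\epsilon)$. We conjecture that the lower bound gives the correct asymptotic order for almost every $v$.
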